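# Certifying Stochasticity of Energy-Distance Regularized Policies via a Sharp Capacity Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization by the generalized energy distance lets a reinforcement learning (RL) agent learn stochastic policies without evaluating densities. However, its existing stochasticity guarantee only excludes Dirac distributions. We study how much probability an optimal policy can put on an arbitrary set of actions when the Q-function is Lipschitz. For the kernel $|a-a'|^{2\kappa}$ with $0<\kappa<1/2$, we prove that a set can receive positive probability if and only if it has positive Wolff capacity. This holds in every dimension and up to the boundary of every convex action space. The worst-case probability is of the order of the capacity in the interior. In general it is at most of the order of the square root of the capacity, and this order is attained. In particular, the least possible Hausdorff dimension of an optimal policy is exactly $1-2\kappa$. For general kernels, we characterize when optimal policies have no atoms, and we halve the regularization weight known to exclude Dirac policies, which is best possible.

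## 1 Introduction

Stochastic policies help RL agents explore and adapt, and they are usually obtained by adding an entropy term to the return [2, 3]. Estimating entropy requires densities, which many expressive policies do not provide.

To avoid densities, Zhou et al. [1] penalize the generalized energy distance (GED) between the policy and the uniform distribution. Their main stochasticity guarantee [1, Theorem 4] says that the optimal policy is not a Dirac distribution if the Q-function is Lipschitz and the kernel is steep enough at the origin.

This guarantee still allows a policy that takes one action with probability $0.999$. Potential theory provides dimension bounds for related problems [15], but under smooth confinement and without a boundary. In control, Q-functions have kinks, and good actions often lie on the boundary.

We replace the Dirac criterion with a necessary and sufficient condition for arbitrary sets of actions, together with sharp quantitative bounds. The key observation is that *the repulsive force within an optimal policy is a finite measure, even at the boundary*, and that its maximal function controls concentration at all scales. All proofs are in Appendix A.

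## 2 Preliminaries

**Notation:** The action space $\mathcal A\subset\mathbb R^n$ is compact and convex, with nonempty interior and diameter $D$. Its uniform distribution is $u$, and $\Delta$ is the set of all Borel probability measures on $\mathcal A$. Balls $B(x,r)$ are closed and Euclidean, and $\mathcal H^t$ denotes Hausdorff measure.

The function $\phi:[0,\infty)\to[0,\infty)$ is continuous and not affine, and $\phi'$ is completely monotone on $(0,\infty)$. In particular, $\phi$ is concave and $\phi'>0$. For a finite signed measure $\mu$, put

$$\psi(x)=\phi(|x|^2)-\phi(0),\qquad U_\mu=\psi*\mu,\qquad I(\mu)=\int U_\mu\,d\mu .$$

The GED is the metric on $\Delta$ given by $d_\phi^2(p,q)=-I(p-q)$ [5]. Constants $c,C>0$ depend only on $\phi$ and $\mathcal A$.

**Regularized RL:** We consider a discounted Markov decision process (MDP) whose reward is augmented by $-\alpha d_\phi^2(\pi(\cdot|s),u)$, where $\alpha>0$. Let $Q_\alpha^\pi$ be the regularized Q-function of a policy $\pi$. We fix $L>0$ and keep the smoothness assumption of [1].

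**Assumption 1.** *For every state $s$ and policy $\pi$, the map $Q^\pi_\alpha(s,\cdot)$ is $L$-Lipschitz.*

By [1, Theorem 1 and Lemma 3], $Q=Q^*_\alpha(s,\cdot)$ is then $L$-Lipschitz, and the optimal distribution $\pi_\alpha^*(\cdot|s)$ maximizes

$$J(p)=\int Q\,dp-\alpha d_\phi^2(p,u),\qquad p\in\Delta. \tag{1}$$

The maximizer is unique by strict concavity. Conversely, every $L$-Lipschitz $Q$ arises up to an additive constant: use $Q(a)$ as the reward and let transitions ignore the action.

Let $\mathcal O$ be the set of maximizers of (1) as $Q$ ranges over the $L$-Lipschitz functions. For a Borel set $E\subset\mathcal A$, define

$$\Gamma(E)=\sup_{q\in\mathcal O}q(E),\qquad M=1+L/\alpha .$$

Thus $\Gamma(E)$ is the supremum of $\pi^*_\alpha(E|s)$ over all states of all MDPs satisfying Assumption 1.

## 3 From the Dirac Criterion to a Capacity Criterion

We recall the existing guarantee in Section 3.1 and define the capacity in Section 3.2. We then state the results in Section 3.3 and discuss them in Section 3.4.

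### 3.1 Limitations of the Dirac Criterion

Define the slope of the kernel at the origin by

$$\sigma=\limsup_{r\to0^+}\frac{\phi(r^2)-\phi(0)}{r}.$$

It equals $\lim_{z\to0^+}2\sqrt z\,\phi'(z)$ whenever that limit exists. In that case, Theorem 4 of [1] states that $\mathcal O$ contains no Dirac distribution if $\alpha\sigma>L$. The principal example is $\phi(z)=z^\kappa$ with $\kappa<1/2$, for which $\sigma=\infty$. Even there, the theorem does not exclude a policy supported on two actions.

### 3.2 Wolff Capacity

For $0<\kappa<1/2$, put $\beta=1-2\kappa$. The Wolff potential [7] of a finite positive measure $\mu$ is

$$W_\mu(x)=\int_0^\infty\theta_\mu(x,r)^2\,\frac{dr}r,\qquad\text{where }\ \theta_\mu(x,r)=\frac{\mu(B(x,r))}{r^\beta}.$$

Put $\mathcal E(\mu)=\int W_\mu\,d\mu$ and

$$\operatorname{Cap}(E)=\sup\{\mathcal E(p)^{-1/2}:\ p\text{ is a probability measure with compact support in }E\},$$

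with $\operatorname{Cap}(\emptyset)=0$. The definition and inner regularity give

$$\operatorname{Cap}(E)\le\sqrt{2\beta}\,(\operatorname{diam}E)^\beta,\qquad \mu(E)^3\le\operatorname{Cap}(E)^2\,\mathcal E(\mu)\quad\text{if }\mathcal E(\mu)<\infty. \tag{2}$$

### 3.3 Theoretical Results

First, we strengthen [1, Theorem 4] for every kernel.

**Theorem 1.** *The following hold for every $\phi$ as in Section 2.*

*(a) If $\operatorname{diam}E\le r$ and $0<h\le D$, then*
$$\Gamma(E)^2\le\frac{2(L/\alpha+C)\,h}{\phi(r^2+h^2)-\phi(r^2)}.$$

*(b) If $\sigma=\infty$, no optimal policy has an atom. If $\sigma<\infty$, then $\Gamma(\{a\})>0$ for every action $a$.*

*(c) If $2\alpha\sigma>L$, then $\mathcal O$ contains no Dirac distribution. This condition is also necessary when $\psi$ is $\sigma$-Lipschitz, as for $\phi(z)=\sqrt z$.*

Our main result treats arbitrary sets of actions.

**Theorem 2.** *Let $\phi(z)=z^\kappa$ with $0<\kappa<1/2$, and let $E\subset\mathcal A$ be a Borel set.*

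*(a) Every $q\in\mathcal O$ satisfies $q\{W_q>\lambda^2\}\le CM/\lambda$ for all $\lambda>0$.*

*(b) We have*
$$\min\Big\{1,\ c\,\frac L\alpha\operatorname{Cap}(E)\Big\}\ \le\ \Gamma(E)\ \le\ C\sqrt{M\operatorname{Cap}(E)}.$$
*In particular, all optimal policies give $E$ probability zero if and only if $\operatorname{Cap}(E)=0$.*

*(c) If $\operatorname{dist}(E,\partial\mathcal A)\ge\varepsilon>0$, then $\Gamma(E)\le C(M+\varepsilon^{-\beta})\operatorname{Cap}(E)$.*

*(d) If $\mathcal A=[0,D]$, $E=[0,r]$ and $L\ge\alpha$, then $\Gamma(E)\ge c\min\{1,\sqrt{M\operatorname{Cap}(E)}\}$.*

For $L\ge\alpha$ and sets at a fixed distance from the boundary, (b) and (c) determine the worst case up to constants:

$$\Gamma(E)\asymp\min\{1,(L/\alpha)\operatorname{Cap}(E)\}.$$

Part (d) shows that the square root in (b) cannot be improved in general.

**Corollary 1.** *In the setting of Theorem 2, optimal policies give probability zero to every set of finite $\mathcal H^{1-2\kappa}$ measure. Conversely, $\mathcal A$ contains a compact set $F$ of Hausdorff dimension $1-2\kappa$ with $\Gamma(F)>0$. If $L/\alpha$ is large enough, some optimal policy is supported on $F$.*

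### 3.4 Discussion on Regularization Terms

**Choosing the kernel** Theorems 1 and 2 identify the sets that optimal policies always avoid for every kernel in [1, Table 1].

| Function $\phi$ | Slope $\sigma$ | Sets with $\Gamma(E)=0$ |
|---|---|---|
| $z^\kappa$, $\kappa<1/2$ | $\infty$ | exactly those with $\operatorname{Cap}(E)=0$ |
| $z^{1/2}$ | $1$ | only $\emptyset$ |
| $z^\kappa$ with $\kappa>1/2$; $\log(1+\kappa z)$; $\frac z{z+\kappa}$; $1-e^{-\kappa z}$ | $0$ | only $\emptyset$ |

**Concentration at the boundary** For the kernel $z^{0.25}$ used in [1], a ball of radius $r$ well inside $\mathcal A$ has probability $O(r^{1/2})$. At an endpoint of an interval, the sharp order is $r^{1/4}$.

**Regularizing each coordinate** The dimension $1-2\kappa$ does not grow with $n$. For the coordinatewise distance $\tilde d_\phi$ and the product policies considered in [1], the sharp dimension is $n(1-2\kappa)$ (see Appendix A.5).

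## 4 Related Work

We review regularization in RL, equilibrium measures, and the harmonic analysis behind our proofs.

**Regularization in RL** Geist et al. [3] develop a general theory of regularized MDPs, and Li et al. [4] characterize sparsity of optimal policies. Both consider finitely many actions. Our setting is that of Zhou et al. [1], whose proof splits a Dirac mass into two points. The proof of Theorem 1(a) extends that idea by splitting a whole distribution along a hyperplane.

**Equilibrium Measures** Maximizers of $\iint|x-y|^{2\kappa}\,dp\,dp$ go back to Pólya and Szegő [13] and Björck [14]. The endpoint singularity in Theorem 2(d) is that of the classical maximizer on an interval. Balagué et al. [15] prove the dimension bound $2-2\kappa$ in $\mathbb R^n$, $n\ge2$, under smooth attraction. Corollary 1 shows that this bound fails for Lipschitz fields. Vergara [17] obtains sharp endpoint bounds for Fourier energies on an interval and, as we do, contracts the domain to make room for variations.

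For $\kappa<1/2$ and no external field, Kryvonos and Matzke [16] prove that the support has no isolated points on any compact set without isolated points. They conjecture that it has dimension one on polytopes. Taking $Q=2\alpha U_u$ in Corollary 1 gives the lower bound $1-2\kappa$ on every convex body, although it does not settle their conjecture.

**Signed Riesz Kernels** Prat [8] extended Melnikov's symmetrization to the kernel $x/|x|^{1+\beta}$. Mateu, Prat and Verdera [9] showed that Wolff capacity characterizes the sets carrying a measure with a globally Lipschitz potential. Our lower bound in Theorem 2(b) is deduced from their theorem. The upper bound needs more, since the potential of an optimal policy need not be globally Lipschitz. Its proof also adapts the Cotlar inequality and suppressed kernels of Nazarov, Treil and Volberg [10, 11], and the standard Carleson embedding argument.

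## 5 Conclusion

We characterized the sets of actions that GED-regularized optimal policies can select with positive probability for power kernels, and obtained sharp bounds on that probability. For general kernels, we characterized the absence of atoms and improved the Dirac threshold by the optimal factor. The results concern exact optimal policies, and the constants depend on the action space. The exact boundary exponent of a given convex body in dimension $n\ge2$ is left for future work.

## References

[1] Q. Zhou, Y. Kuang, Z. Qiu, H. Li, J. Wang. Promoting stochasticity for expressive policies via a simple and efficient regularization method. *NeurIPS*, 2020.

[2] T. Haarnoja, A. Zhou, P. Abbeel, S. Levine. Soft actor-critic. *ICML*, 2018.

[3] M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

[4] X. Li, W. Yang, Z. Zhang. A regularized approach to sparse optimal policy in reinforcement learning. *NeurIPS*, 2019.

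[5] L. Baringhaus, C. Franz. Rigid motion invariant two-sample tests. *Statistica Sinica* 20, 2010.

[6] G. Székely, M. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143, 2013.

[7] L. Hedberg, T. Wolff. Thin sets in nonlinear potential theory. *Ann. Inst. Fourier* 33, 1983.

[8] L. Prat. Potential theory of signed Riesz kernels: capacity and Hausdorff measure. *IMRN*, 2004.

[9] J. Mateu, L. Prat, J. Verdera. The capacity associated to signed Riesz kernels, and Wolff potentials. *J. Reine Angew. Math.* 578, 2005. arXiv:math/0411441.

[10] F. Nazarov, S. Treil, A. Volberg. Weak type estimates and Cotlar inequalities for Calderón–Zygmund operators on nonhomogeneous spaces. *IMRN*, 1998.

[11] F. Nazarov, S. Treil, A. Volberg. The Tb-theorem on non-homogeneous spaces that proves a conjecture of Vitushkin. arXiv:1401.2479.

[12] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

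[13] G. Pólya, G. Szegő. Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *J. Reine Angew. Math.* 165, 1931.

[14] G. Björck. Distributions of positive mass, which maximize a certain generalized energy integral. *Ark. Mat.* 3, 1956.

[15] D. Balagué, J. A. Carrillo, T. Laurent, G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209, 2013.

[16] L. Kryvonos, R. W. Matzke. Dimensionality of equilibrium measures for Riesz energies. arXiv:2612.49974.

[17] V. Vergara. Regularity and spectral structure of equilibrium measures for Fourier energies. arXiv:2612.09897.

## A Proof for Section 3

### A.1 Proof for General Kernels

We have $U_u(x)=\operatorname{vol}(\mathcal A)^{-1}\int_{x-\mathcal A}\psi$. By convexity, the symmetric difference of $x-\mathcal A$ and $x'-\mathcal A$ has volume at most $C|x-x'|$. Hence $U_u$ is Lipschitz on $\mathcal A$, with a constant $\Lambda_u\le C$. We also have

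$$J(p)/\alpha=\int(Q/\alpha-2U_u)\,dp+I(p)+I(u). \tag{3}$$

**Lemma 1.** *Let $q\in\mathcal O$ and $p\in\Delta$. For every coupling $X\sim q$, $Z\sim p$,*
$$d_\phi^2(p,q)+I(p)-I(q)\le(L/\alpha+2\Lambda_u)\,\mathbb E|Z-X|.$$

*Proof.* Since $J$ is quadratic,
$$J(q)\ge J((1-t)q+tp)=(1-t)J(q)+tJ(p)+\alpha t(1-t)d_\phi^2(p,q).$$
Letting $t\to0$ gives $\alpha d_\phi^2(p,q)\le J(q)-J(p)$. Now apply (3). □

**Lemma 2.** *Suppose $p\in\Delta$ and $U_p$ is $\Lambda$-Lipschitz on $\mathcal A$. Then $(1-t)u+tp\in\mathcal O$ for $t=\min\{1,L/(2\alpha(\Lambda+\Lambda_u))\}$.*

*Proof.* Put $q=(1-t)u+tp$ and $Q=-2\alpha U_{q-u}$, which is $L$-Lipschitz. For $p'\in\Delta$,
$$I(p'-u)=I(p'-q)+2\int U_{q-u}\,d(p'-q)+I(q-u).$$
Thus $J(p')-J(q)=-\alpha d_\phi^2(p',q)\le0$. □

*Proof of Theorem 1.* (a) Let $X\sim q\in\mathcal O$ with $q(E)>0$. Choose $a_0,a_1\in\mathcal A$ with $a_1-a_0=Dv$ and $|v|=1$. Let $b$ be a median of $v\cdot X$ conditional on $X\in E$. Set $\xi=1$ if $v\cdot X>b$ and $\xi=0$ if $v\cdot X<b$. Break ties with an independent coin so that $\mathbb P(\xi=1\mid X\in E)=1/2$.

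Put $t=h/D$, and let $p\in\Delta$ be the law of $Z=(1-t)X+ta_\xi$. Then $|Z-X|\le h$. For an independent copy $(X',\xi',Z')$ we have $(\xi-\xi')\,v\cdot(X-X')\ge0$, so
$$|Z-Z'|^2\ge(1-t)^2|X-X'|^2+h^2\mathbf 1\{\xi\ne\xi'\}.$$
The event $\{X,X'\in E,\ \xi\ne\xi'\}$ has probability $q(E)^2/2$. By concavity, $\phi(z+h^2)-\phi(z)$ is nonincreasing in $z$, and $\psi((1-t)x)\ge(1-t)^2\psi(x)$. Therefore
$$I(p)\ge(1-2t)I(q)+\tfrac12q(E)^2\big(\phi(r^2+h^2)-\phi(r^2)\big).$$
Since $I(q)\le\phi(D^2)$, Lemma 1 proves (a).

(b) If $\sigma=\infty$, take $r=0$ in (a) and let $h\to0$ along a suitable sequence. If $\sigma<\infty$, then $|\nabla\psi(x)|=2|x|\phi'(|x|^2)\le2\psi(x)/|x|$, so $\psi$ is Lipschitz on bounded sets. Apply Lemma 2 to $p=\delta_a$.

(c) Suppose $\delta_b\in\mathcal O$. Differentiating (3) along $(1-t)\delta_b+t\delta_a$ gives
$$2\psi(a-b)\le(L/\alpha)|a-b|+2\big(U_u(a)-U_u(b)\big),\qquad a\in\mathcal A. \tag{4}$$
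By (b), $\sigma<\infty$. Hence $\psi$ is locally Lipschitz, and $U_u$ is differentiable by dominated convergence. The vector $g=\nabla U_u(b)$ satisfies
$$\int2\phi'(|y-b|^2)\,g\cdot(y-b)\,du(y)=-|g|^2\le0.$$
So some $y\in\mathcal A\setminus\{b\}$ has $g\cdot(y-b)\le0$. Divide (4) by $|a-b|$ and let $a\to b$ along the segment from $y$. This gives $2\alpha\sigma\le L$.

Conversely, suppose $\psi$ is $\sigma$-Lipschitz and $2\alpha\sigma\le L$. Let $b$ minimize $U_u$ on $\mathcal A$, and take $Q=-2\alpha\psi(\cdot-b)$. Then $J(p)/\alpha=-d_\phi^2(p,\delta_b)-2\int U_u\,dp+I(u)$, which is maximized by $\delta_b$. □

### A.2 A Maximal Inequality for Optimal Policies

From now on, $\psi(x)=|x|^{1-\beta}$ with $0<\beta<1$. Put $K(x)=x/|x|^{1+\beta}$ and $K(0)=0$, so that $\nabla\psi=(1-\beta)K$ away from the origin. For a finite positive measure $\mu$, define
$$R_r\mu(x)=\int_{|x-y|>r}K(x-y)\,d\mu(y),\qquad H_\mu(x)=\sup_{r>0}\theta_\mu(x,r)+\sup_{r>0}|R_r\mu(x)|.$$
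By right continuity, the suprema can be taken over rational $r$, so $H_\mu$ is Borel. Summing over dyadic annuli gives
$$\int_{|y-x|>r}\frac{d\mu(y)}{|y-x|^{1+\beta}}\le\frac Cr\sup_{t\ge r}\theta_\mu(x,t). \tag{5}$$

We use the identity $d_\phi^2(p,q)=c\int|\hat p-\hat q|^2|\zeta|^{-n-2\kappa}d\zeta$ [6]. Test $q-p$ against a rescaled smooth bump between $\mathbf 1_{B(x,r)}$ and $\mathbf 1_{B(x,2r)}$. The Cauchy–Schwarz inequality then gives
$$d_\phi^2(p,q)\ge c\,r^{1-\beta}\big(q(B(x,r))-p(B(x,2r))\big)_+^2. \tag{6}$$

Fix $q\in\mathcal O$ and a ball $B(o,2\rho)\subset\mathcal A$. For a Lipschitz field $\Phi:\mathcal A\to\mathbb R^n$, define
$$T(\Phi)=\frac12\iint K(y-z)\cdot(\Phi(y)-\Phi(z))\,dq\,dq,\qquad S(\Phi)=\iint_{y\ne z}\frac{|\Phi(y)-\Phi(z)|^2}{|y-z|^{1+\beta}}\,dq\,dq.$$
Both integrands are bounded because $\beta<1$.

Call $\Phi$ *admissible* if $y+\Phi(y)\in\mathcal A$ for all $y\in\mathcal A$, and let $q_\Phi$ be the image of $q$ under this map. If $\Phi$ is admissible and $\frac12$-Lipschitz, Taylor's formula gives $|I(q_\Phi)-I(q)-2(1-\beta)T(\Phi)|\le CS(\Phi)$. By Lemma 1,
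$$d_\phi^2(q_\Phi,q)+2(1-\beta)T(\Phi)\le CM\int|\Phi|\,dq+CS(\Phi). \tag{7}$$

**Lemma 3.** *There is an $\mathbb R^n$-valued measure $\tau$ on $\mathcal A$ with $T(\Phi)=\int\Phi\cdot d\tau$ for all Lipschitz $\Phi$. It satisfies $|\tau|(\mathcal A)\le CM$, and $|\tau|\le CMq$ on the interior of $\mathcal A$.*

*Proof.* If $\Phi$ is admissible, so is $t\Phi$ for $0<t\le1$. Apply (7) to $t\Phi$, divide by $t$ and let $t\to0$. This gives
$$T(\Phi)\le CM\int|\Phi|\,dq. \tag{8}$$
Now let $\Phi$ be any Lipschitz field with $|\Phi|\le\rho$. Then $\Phi+o-\mathrm{id}$ is admissible, and $T(o-\mathrm{id})=-I(q)/2$. So (8) gives $T(\Phi)\le CM$. By linearity, $|T(\Phi)|\le CM\|\Phi\|_\infty$ for all Lipschitz fields. These are dense among continuous fields, so the Riesz representation theorem yields $\tau$.

If $\Phi$ has compact support in the interior, small multiples of $\pm\Phi$ are admissible. Then (8) gives $|\int\Phi\cdot d\tau|\le CM\int|\Phi|\,dq$, which proves the last claim. □

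**Lemma 4.** *For $x\in\operatorname{supp}q$ and $0<\ell\le\rho$, we have $H_q(x)\le Cm$, where*
$$m=M+\ell^{-\beta}+\sup_{0<r\le\ell}\frac{|\tau|(B(x,r))}{q(B(x,r))}.$$

*Proof.* Write $B_t=B(x,t)$.

**Step 1: densities.** Let $0<\lambda<\sup_t\theta_q(x,t)$, and let $r$ be the supremum of the radii $t$ with $\theta_q(x,t)>\lambda$. Then $0<r<\infty$, and monotonicity of $q(B_t)$ gives
$$q(B_r)=\lambda r^\beta,\qquad q(B_t)\le\lambda t^\beta\quad(t\ge r). \tag{9}$$
We show that $\lambda\le Cm$. Fix a positive integer $k$ with $(7k)^\beta\le k/2$. Put $t=Nr$, where the constant $N\ge10k$ is chosen below. If $2t>\ell$, then $\lambda\le r^{-\beta}\le(2N)^\beta m$. So assume $2t\le\ell$.

Choose $o'\in B(o,\rho)$ with $|o'-x|\ge\rho$, and put $v=(o'-x)/|o'-x|$. For $y\in\mathcal A\cap B_\rho$, the point $y+o'-x$ lies in $B(o,2\rho)$. Hence the segment from $y$ to $y+\rho v$ lies in $\mathcal A$.

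The balls $B(x-5jrv,2r)$, $1\le j\le k$, are disjoint and lie in $B_{7kr}$. By (9), one of them has mass at most $\lambda r^\beta/2$. Write it as $B(x-h,2r)$, and set
$$\chi(y)=\min\{1,(2-|y-x|/t)_+\},\qquad\Phi=\chi h.$$
Since $|h|\le5kr\le t/2$, the field $\Phi$ is admissible and $\frac12$-Lipschitz.

If $y+\Phi(y)\in B_{2r}$, then $y\in B_{7kr}\subset B_t$, so $\Phi(y)=h$ and $y\in B(x-h,2r)$. Thus $q_\Phi(B_{2r})\le\lambda r^\beta/2$, and (6) gives
$$d_\phi^2(q_\Phi,q)\ge c\lambda^2r^{1+\beta}.$$

In $S(\Phi)$, pairs in $B_{4t}\times B_{4t}$ contribute at most $C|h|^2t^{-1-\beta}q(B_{4t})^2$. Any other contributing pair has one point in $B_{2t}$ and the other outside $B_{4t}$. By (5), these pairs contribute at most $C|h|^2q(B_{2t})\lambda/t$. Using (9), we get
$$S(\Phi)\le CN^{\beta-1}\lambda^2r^{1+\beta}.$$

The constants in the last two displays do not depend on $N$. Fix $N$ so large that the term $CS(\Phi)$ in (7) is at most $\frac12d_\phi^2(q_\Phi,q)$. Then (7), Lemma 3 and (9) give
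$$c\lambda^2r^{1+\beta}\le C|h|\,(Mq+|\tau|)(B_{2t})\le Cm\lambda r^{1+\beta}.$$
Hence $\lambda\le Cm$, and so $\sup_t\theta_q(x,t)\le Cm$.

**Step 2: truncated integrals.** Given $r>0$, put $r_i=4^ir$. Let $j\ge0$ be the first index with $q(B_{r_{j+1}})\le8q(B_{r_j})$. It exists because $q(B_r)>0$ and $q$ is finite. For $i<j$ we have $\theta_q(x,r_i)\le\frac12\theta_q(x,r_{i+1})$. With $t=r_j$, Step 1 gives
$$|R_rq(x)-R_{4t}q(x)|\le4\sum_{i=1}^{j+1}\theta_q(x,r_i)\le Cm.$$
If $4t>\ell$, then $|R_{4t}q(x)|\le\ell^{-\beta}$ and we are done.

Otherwise, define $\chi$ as in Step 1 with this $t$. Lemma 3 and the oddness of $K$ give
$$\int\chi\,d\tau=\frac12\iint_{B_{4t}\times B_{4t}}K(y-z)(\chi(y)-\chi(z))\,dq\,dq+\int\chi(y)\int_{B_{4t}^c}K(y-z)\,dq(z)\,dq(y).$$
The left side has norm at most $m\,q(B_{2t})\le8m\,q(B_t)$. The first term on the right has norm at most $Ct^{-\beta}q(B_{4t})^2\le Cm\,q(B_t)$. In the second term, $|K(y-z)-K(x-z)|\le Ct|x-z|^{-1-\beta}$. By (5), the inner integral therefore differs from $R_{4t}q(x)$ by at most $Cm$. Since $\int\chi\,dq\ge q(B_t)$, we conclude that $|R_{4t}q(x)|\le Cm$. □

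For finite positive measures $q,\nu$ on $\mathbb R^n$, the set where $\sup_r\nu(B(x,r))/q(B(x,r))>\lambda$ has $q$-measure at most $C_n\nu(\mathbb R^n)/\lambda$ [12, Theorem 2.19]. Lemmas 3 and 4, with $\ell=\rho$, therefore give
$$q\{H_q>\lambda\}\le CM/\lambda\qquad(\lambda>0). \tag{10}$$
For $\lambda\le CM$ this bound is trivial.

### A.3 From the Maximal Inequality to Capacity

We use Prat's inequality ([8]; see [9, Lemma 2.1]). If $x,y,z$ are distinct and their largest mutual distance is $\ell$, then
$$\sum_{\rm cyclic}K(x-y)\cdot K(x-z)\ge c\,\ell^{-2\beta}. \tag{11}$$

**Lemma 5.** *Let $\mu$ be a finite positive measure on $\mathcal A$, and suppose $H_\mu\le\lambda$ on a Borel set $G$. Then*
$$\int_GW_\mu\,d\mu\le C\int\min\{\lambda,H_\mu\}^2\,d\mu.$$

*Proof.* Assume $G\neq\emptyset$. For $\epsilon>0$, put $\eta(x)=\epsilon+\operatorname{dist}(x,G)/8$ and
$$K_\eta(x,y)=K(x-y)\,\mathbf 1\{|x-y|>\min(\eta(x),\eta(y))\},$$
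$$g(x,y,z)=K_\eta(x,y)\cdot K_\eta(x,z)+4\eta(x)^{-2\beta}\,\mathbf 1\{y,z\in B(x,8\eta(x))\}.$$
For any three points, let $\ell$ be their largest mutual distance and $\eta_0$ the least value of $\eta$ among them. We claim that
$$\sum_{\rm cyclic}g(x,y,z)\ge c\max\{\ell,\eta_0\}^{-2\beta}. \tag{12}$$

If $\ell\le8\eta_0$, each of the three products is at least $-\eta_0^{-2\beta}$, while one indicator term equals $4\eta_0^{-2\beta}$.

If $\ell>8\eta_0$, then $\eta<\ell/4$ at all three points. The two longest sides have length at least $\ell/2$, so they are not truncated. If the shortest side is not truncated either, (11) applies. Otherwise, only the product at the vertex opposite that side remains. The angle there is at most $\pi/3$, so this product is at least $\ell^{-2\beta}/2$. This proves (12).

By Fubini's theorem,
$$\int_{\eta(x)}^\infty\theta_\mu(x,r)^2\frac{dr}r=\frac1{2\beta}\iint\max\{|x-y|,|x-z|,\eta(x)\}^{-2\beta}d\mu(y)\,d\mu(z),$$
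and this maximum is at least $\frac12\max\{\ell,\eta_0\}$. Moreover, $\int K_\eta(x,y)\,d\mu(y)$ and $R_{\eta(x)}\mu(x)$ differ only through points with $\frac78\eta(x)<|x-y|\le\eta(x)$. Their difference is thus at most $C\theta_\mu(x,8\eta(x))$. Integrating (12) against $\mu^{\otimes3}$ gives
$$\int\!\int_{\eta(x)}^\infty\theta_\mu(x,r)^2\frac{dr}r\,d\mu(x)\le C\int\Big(|R_{\eta(x)}\mu(x)|+\theta_\mu(x,8\eta(x))\Big)^2d\mu(x). \tag{13}$$

The expression in parentheses is at most $H_\mu(x)$. It is also at most $C\lambda$. Indeed, put $t=\eta(x)$ and choose $x'\in G$ with $|x-x'|\le8t$. Then $B(x,8t)\subset B(x',16t)$, and (5) gives
$$|R_t\mu(x)-R_{16t}\mu(x')|\le t^{-\beta}\mu(B(x',16t))+Ct\int_{|y-x'|>16t}\frac{d\mu(y)}{|y-x'|^{1+\beta}}\le C\lambda.$$
Finally, restrict the left side of (13) to $G$, where $\eta=\epsilon$, and let $\epsilon\to0$. □

**Lemma 6.** *If $H_q\le\lambda$ on a Borel set $E\subset\operatorname{supp}q$, then $q(E)\le C\lambda\operatorname{Cap}(E)$.*

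*Proof.* Put $r_j=4^j$ for $j\in\mathbb Z$. We first localize Lemma 5. Let $B$ be a ball of radius $r$, let $\nu=q|_{4B}$, and let $x\in E\cap2B$. For $t\ge2r$ we have $|R_t\nu(x)|\le(2r)^{-\beta}q(B(x,6r))\le3\lambda$. For $t<2r$ we have
$$R_t\nu(x)=R_tq(x)-R_{2r}q(x)+R_{2r}\nu(x).$$
Hence $H_\nu\le6\lambda$ on $E\cap2B$, and Lemma 5 gives
$$\int_{E\cap2B}\sum_{r_j\le r}\theta_q(x,r_j)^2\,dq(x)\le C\int_{E\cap2B}W_\nu\,d\nu\le C\lambda^2q(4B). \tag{14}$$

Let $\mu=q|_E$. For $x\in E$, put $a_j(x)=\mu(B(x,r_j))/q(B(x,r_j))$. Call $j$ *doubling at $x$* if $q(B(x,4r_j))\le2^{10}q(B(x,r_j))$. Given $j$, let $j+i$ be the first doubling index at or above $j$. Then $\mu(B(x,r_j))$ is at most both $\mu(B(x,r_{j+i}))$ and $2^{-10i}q(B(x,r_{j+i}))$. Raising these bounds to the powers $3/2$ and $1/2$ and multiplying gives
$$\theta_\mu(x,r_j)^2\le2^{-i}a_{j+i}(x)^{3/2}\,\theta_q(x,r_{j+i})^2.$$
Summing over $j$, we obtain
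$$W_\mu(x)\le C\sum_{j\text{ doubling at }x}a_j(x)^{3/2}\,\theta_q(x,r_j)^2. \tag{15}$$

Fix $t\in(0,1)$ and $j_0\in\mathbb Z$. Consider the balls $B(x,r_j)$ such that $x\in E$, $j\le j_0$ is doubling at $x$, and $a_j(x)>t$. Select disjoint balls $B_i$ from this family greedily, in order of decreasing radius. Each ball of the family meets a selected ball $B_i$ of at least its own radius, so its center lies in $2B_i$. By (14),
$$\int_E\sum_{\substack{j\le j_0\text{ doubling at }x\\a_j(x)>t}}\theta_q(x,r_j)^2\,dq(x)\le C\lambda^2\sum_iq(4B_i)\le\frac{C\lambda^2}t\sum_i\mu(B_i)\le\frac{C\lambda^2q(E)}t.$$
Let $j_0\to\infty$ and integrate against $\frac32t^{1/2}dt$ over $(0,1)$. By (15), $\mathcal E(\mu)\le C\lambda^2q(E)$. The claim follows from (2). □

### A.4 Proof for Power Kernels

*Proof of Theorem 2.* (a) By (10),
$$\int\min\{\lambda,H_q\}^2dq=\int_0^\lambda2t\,q\{H_q>t\}\,dt\le CM\lambda.$$
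Apply Lemma 5 with $G=\{H_q\le\lambda\}$. Together with (10), it gives
$$q\{W_q>\lambda^2\}\le q(G^c)+\lambda^{-2}\int_GW_q\,dq\le CM/\lambda.$$

(b) Let $q\in\mathcal O$ with $q(E)>0$. Take $\lambda=2CM/q(E)$, with $C$ from (a). The restriction $\mu$ of $q$ to $E\cap\{W_q\le\lambda^2\}$ has mass at least $q(E)/2$, and $\mathcal E(\mu)\le\lambda^2\mu(E)$. By (2), $q(E)/2\le\lambda\operatorname{Cap}(E)$. This is the upper bound.

For the lower bound, we use the following result of Mateu, Prat and Verdera [9, main Theorem, Theorem 1.1 and Section 4]: *every compact set $F$ with $\operatorname{Cap}(F)>0$ carries a probability measure $p$ with $\|K*p\|_{L^\infty(\mathbb R^n)}\le C/\operatorname{Cap}(F)$.*

The continuous function $U_p$ has distributional gradient $(1-\beta)K*p$, so it is $C/\operatorname{Cap}(F)$-Lipschitz. For $F\subset\mathcal A$, (2) also gives $\Lambda_u\le C/\operatorname{Cap}(F)$. Lemma 2 then yields $q\in\mathcal O$ with
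$$q(F)\ge\min\{1,c(L/\alpha)\operatorname{Cap}(F)\}. \tag{16}$$
Take the supremum over compact $F\subset E$.

(c) Lemmas 3 and 4, with $\ell=\min\{\rho,\varepsilon/2\}$, give $H_q\le C(M+\varepsilon^{-\beta})$ on $E\cap\operatorname{supp}q$. Apply Lemma 6.

(d) For $0<w\le D$, let $p_w$ have density $\frac\beta2w^{-\beta/2}y^{\beta/2-1}$ on $(0,w)$. For $x>0$, the substitution $y\mapsto x^2/y$ shows that the absolutely convergent integral $\int_0^\infty K(x-y)y^{\beta/2-1}dy$ vanishes. Hence, for $0<x\le w/2$,
$$|K*p_w(x)|\le Cw^{-\beta/2}\int_w^\infty y^{-\beta/2-1}dy\le Cw^{-\beta}.$$
For $x>w/2$, the points $y<w/4$ contribute at most $(w/4)^{-\beta}$. On $[w/4,w]$ the density is at most $C/w$, so these points contribute at most $Cw^{-\beta}$ as well. Thus $U_{p_w}$ is $Cw^{-\beta}$-Lipschitz on $[0,D]$.

Take $w=D(\alpha/L)^{1/\beta}$. Lemma 2 applies with $t\ge c$, so
$$\Gamma([0,r])\ge c\,p_w([0,r])\ge c\min\Big\{1,\sqrt{(L/\alpha)r^\beta}\Big\}.$$
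The claim follows from (2) and $M\le2L/\alpha$. □

*Proof of Corollary 1.* By Theorem 2(a), $W_q<\infty$ almost everywhere with respect to $q$. At such points,
$$\theta_q(x,r)^2\le C\int_r^{2r}\theta_q(x,t)^2\,\frac{dt}t\to0\qquad(r\to0).$$
A finite measure with $\mu(B(x,r))=o(r^b)$ at $\mu$-almost every point vanishes on sets of finite $\mathcal H^b$ measure [12, Theorem 6.9]. This proves the first claim.

For the converse, build a Cantor set $F$ on a segment in $\mathcal A$. Its $j$th generation consists of $2^j$ intervals of length $\ell_j$, where $\ell_j^\beta=c(j+j_0)2^{-j}$. We choose $j_0$ so large that $\ell_{j+1}<\ell_j/2$, and then $c$ so small that the first interval fits. The natural covers show that $F$ has dimension at most $\beta$.

Let $p$ give mass $2^{-j}$ to each interval of generation $j$. A ball of radius $r\in(\ell_{j+1},\ell_j]$ meets at most three of them, so $\theta_p(x,r)\le C/(j+j_0)$. Since $\ell_j/\ell_{j+1}\le2^{1/\beta}$, the potential $W_p$ is bounded, and $\operatorname{Cap}(F)>0$. Now (16) gives $\Gamma(F)>0$, and it gives $q(F)=1$ when $L/\alpha$ is large. By the first claim, the dimension of $F$ is exactly $\beta$. □

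### A.5 Results for $\tilde d_\phi$

Let $\mathcal A=[-1,1]^n$, and restrict policies to product measures as in [1, Theorem 7]. Replace $d_\phi^2$ in (1) by $\tilde d_\phi^2(p,u)=\sum_id_\phi^2([p]_i,[u]_i)$, where $[p]_i$ is the $i$th marginal.

**Corollary 2.** *Let $\phi(z)=z^\kappa$ with $0<\kappa<1/2$. Under Assumption 1, every optimal distribution $q$ satisfies $q(B(x,r))\le(CMr^\beta)^{n/2}$ for all $x$ and $r$, and vanishes on sets of finite $\mathcal H^{n\beta}$ measure. Neither exponent, $n\beta/2$ or $n\beta$, can be increased.*

*Proof.* Fix all marginals but the $i$th and average $Q$ over them. This gives an $L$-Lipschitz function for which $[q]_i$ maximizes (1) on $[-1,1]$. By Theorem 2(b) and (2), $[q]_i$ gives mass at most $(CMr^\beta)^{1/2}$ to every interval of radius $r$. By the proof of Corollary 1, this mass is $o(r^\beta)$ around almost every point. Multiplying over the coordinates proves both bounds.

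For sharpness, take $Q(a)=\sum_iQ_i(a_i)$ with each $Q_i$ being $(L/\sqrt n)$-Lipschitz. The optimal distribution is the product of the one-dimensional maximizers. Applying Lemma 2 to a translate of $p_w$ with $w=2$ gives mass at least a positive constant times $r^{n\beta/2}$ to small balls at a corner. Applying it to the measure behind (16) gives positive mass to $F^n$, where $F$ is the Cantor set above. This set is covered by $2^{nj}$ cubes of side $\ell_j$, so its dimension is at most $n\beta$. □
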